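\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}

\title{Equivalence Testing: One Identity for One Round of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\SAMP}{\ensuremath{\mathsf{SAMP}}}
\newcommand{\COND}{\ensuremath{\mathsf{COND}}}
\newcommand{\Accept}{\ensuremath{\mathsf{Accept}}}
\newcommand{\Reject}{\ensuremath{\mathsf{Reject}}}
\newcommand{\Tester}{\ensuremath{\mathsf{TwoCoinTester}}}
\newcommand{\Toss}{\ensuremath{\mathsf{Toss}}}
\newcommand{\Good}{\ensuremath{\mathsf{Good}}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

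\begin{document}
\maketitle

\begin{abstract}
An equivalence tester must tell whether two unknown distributions on $[n]$ coincide or are $\epsilon$-far in total variation distance. Chakraborty, Chakraborty, Kumar and Meel (AISTATS 2024) showed that $\tilde{O}(\log n/\epsilon^9)$ conditional samples and one round of adaptivity suffice. Their proof, like the later proof of a stronger, non-adaptive bound by Kamath, has to deal with the fact that the mass of a random subset of the domain need not be concentrated.

We give a short proof in which this difficulty does not arise. For a distribution $\mcD$, an element $i$ and a rate $t$, three queries produce two coins whose biases $a$ and $b$ satisfy $\mcD(i)\,a=t\,b$ exactly. The tester compares the coins of the two input distributions. The identity takes one line to verify, and the rest of the analysis uses only the inequalities of Jensen and Hoeffding. We recover the theorem in full, with $\tilde{O}(\log n/\epsilon^5)$ queries.
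\end{abstract}

\section{Introduction}
\label{sec:intro}

Distribution testing asks how much one must see of an unknown distribution in order to decide whether it has a given property. With independent samples alone (the $\SAMP$ model), the answer is typically polynomial in the size of the domain. The conditional sampling model $\COND$~\cite{CFGM16,CRS15} lets the tester name a subset of the domain and receive a sample from within it. This makes many problems exponentially cheaper.

One such problem is \emph{equivalence testing}: the tester can query two unknown distributions $\mcP$ and $\mcQ$ on $[n]$, and must distinguish $\mcP=\mcQ$ from $d_{TV}(\mcP,\mcQ)\ge\epsilon$. The testers that use the fewest queries choose them in many successive stages, which limits how far they can be run in parallel. Chakraborty, Chakraborty, Kumar and Meel~\cite{CCKM24} therefore studied the problem under bounded adaptivity, in the sense of Canonne and Gur~\cite{CG18}. Their main theorem is that one round of adaptivity and
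\begin{equation}\label{eq:old}
O\left(\frac{\log n\,(\log\log n)\log(1/\epsilon)}{\epsilon^{9}}\right)
\end{equation}
queries suffice.

This paper gives a simpler proof of that theorem. It rests on an exact formula for the mass of a single element in terms of two probabilities, each of which can be estimated with one round of adaptivity (Lemma~\ref{lem:identity}). The formula holds for every distribution, so there are no error terms to control.

\section{Notations and Preliminaries}
\label{sec:prelims}

All distributions are on $[n]=\{1,\dots,n\}$, and $\epsilon\in(0,1]$. Inside $O(\cdot)$, every logarithm is taken to be at least $1$. We write $\mcD(i)$ for the mass of an element $i$ under $\mcD$, and $\mcD(S)$ for the mass of a set $S$. The total variation distance is
\[
d_{TV}(\mcP,\mcQ)=\frac12\sum_{i\in[n]}|\mcP(i)-\mcQ(i)|=\sum_{i\in[n]}\max\{\mcP(i)-\mcQ(i),0\}.
\]
For $t\in(0,1]$, a \emph{$t$-random set} $S$ contains each element of $[n]$ independently with probability $t$. Thus $\E[\mcD(S)]=t$ for every $\mcD$.

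\begin{definition}[$\COND$ query model]
For a non-empty $S\subseteq[n]$, the query $\COND_{\mcD}(S)$ returns each $k\in S$ with probability $\mcD(k)/\mcD(S)$, using fresh randomness. If $\mcD(S)=0$, it returns a uniform element of $S$.
\end{definition}

\begin{definition}[One-round adaptive tester]
A tester is \emph{one-round adaptive} if it submits its queries in two batches. The first depends only on $n$, $\epsilon$ and the tester's internal randomness. The second may also depend on the answers to the first.
\end{definition}

The definition in~\cite{CCKM24} sends every chosen set to both oracles. Any tester can be put in that form by doubling its queries and ignoring the extra answers.

We use Jensen's inequality in the form $\E[1/X]\ge 1/\E[X]$ for $X>0$, and the following standard bound.

\begin{lemma}[Hoeffding's inequality~\cite{Hoe63}]\label{lem:hoeffding}
If $\hat p$ is the average of $m$ independent $\{0,1\}$-valued random variables of mean $p$, then $\Pr[|\hat p-p|\ge\gamma]\le 2e^{-2\gamma^2m}$ for every $\gamma>0$.
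\end{lemma}

\section{Related Work}
\label{sec:related}

For constant $\epsilon$, equivalence testing costs $\Theta(n^{2/3})$ samples in the $\SAMP$ model~\cite{CDVV14} and $\tilde\Theta(\log\log n)$ fully adaptive $\COND$ queries~\cite{FJOPS15,CCK24}.\footnote{A tilde suppresses factors that are polylogarithmic in the displayed bound.} Without adaptivity, $\Omega(\log n)$ queries are necessary~\cite{ACK18}, and Kamath and Tzamos~\cite{KT19} gave a tester with $\tilde O(\log^{12}n/\epsilon^2)$ queries. After the one-round bound~\eqref{eq:old} appeared, Kamath~\cite{Kam26} proved that the non-adaptive complexity is $\tilde\Theta(\log n/\epsilon^2)$. That result uses less adaptivity than ours and has a better dependence on $\epsilon$. What we contribute is a simpler argument for the one-round theorem.

Several of our ingredients come from earlier work. Comparing a sampled element with a random set goes back to Falahatgar et al.~\cite{FJOPS15}. The outer loop of our tester, over samples from $\mcP$ and dyadic rates, is that of~\cite{CCKM24}. Our Lemma~\ref{lem:witness}, a routine averaging argument, is a variant of their Lemma~4.8. Adar, Fischer and Levi~\cite{AFL26} also estimate the mass of an element from random sets. They do so adaptively, filtering out heavier elements with pair queries and proving concentration for the rest. The conditioning step in Lemma~\ref{lem:identity} is a discrete form of Mecke's formula for Poisson processes. Writing an unknown probability or normalizing constant as a ratio of two expectations, by a balance relation, is a classical Monte Carlo device; see Bennett~\cite{Ben76} and Chib and Jeliazkov~\cite{CJ01}. To our knowledge, the identity of Lemma~\ref{lem:identity} has not been used in the $\COND$ model before.

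\paragraph*{Comparison of our proof with those of~\cite{CCKM24} and~\cite{Kam26}:}
The tester of~\cite{CCKM24} has a second subroutine, which estimates a ``tail probability'' by repeated pair queries. The central lemma of its analysis applies Bernstein's inequality to truncated masses of the random set. It then uses five supporting claims and a case analysis to compare $\mcP(S)$ with $\mcQ(S)$.

The proof in~\cite{Kam26} sorts the domain by $\mcP+\mcQ$, conditions on a given element being the heaviest one in the random set, and bounds the expected discrepancy under that conditioning. It adds up these contributions using a tail-discrepancy lemma from~\cite{FJOPS15}. A chi-squared-type test and Levin's work-investment strategy then give the near-optimal dependence on $\epsilon$.

Our proof has none of these steps. It leaves the heavy elements in the random set, and it never compares the masses that $\mcP$ and $\mcQ$ give to that set or to a tail. The only estimate involving the mass of the random set is one application of Jensen's inequality, to $\mcP$ alone.

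\section{A Simple One-Round Adaptive Algorithm}
\label{sec:main}

\begin{theorem}\label{thm:main}
There is a one-round adaptive tester which, given $\epsilon$ and $\COND$ access to distributions $\mcP$ and $\mcQ$ on $[n]$, makes
\[
O\left(\frac{\log(n/\epsilon)\,\bigl(\log\log n+\log(1/\epsilon)\bigr)}{\epsilon^{5}}\right)
\]
queries. It accepts with probability at least $2/3$ if $\mcP=\mcQ$, and rejects with probability at least $2/3$ if $d_{TV}(\mcP,\mcQ)\ge\epsilon$.
\end{theorem}

This bound is $O(\epsilon^{-5}\log n\,(\log\log n)\log^2(1/\epsilon))$, which is within~\eqref{eq:old} for all $n$ and $\epsilon$. Theorem~\ref{thm:main} therefore contains the main theorem of~\cite{CCKM24}.

\subsection{High-Level Overview}

If $\mcP$ and $\mcQ$ are far apart, a sample $i\sim\mcP$ has a fair chance of being noticeably lighter under $\mcQ$. To detect this, it is natural to weigh $i$ against a $t$-random set $S$ with $t\approx\mcP(i)$, by querying $S\cup\{i\}$. The obstacle is that the typical mass of $S$ may be far from its mean $t$, and may differ between the two distributions.

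We cancel this unknown with a second experiment, in which one ordinary sample $j\sim\mcD$ is added to the query set. Fix an element $k$. In the first experiment, $k$ joins $S$ with probability $t$, and is then returned with probability $\mcD(k)/\mcD(S\cup\{i,k\})$. In the second, $j=k$ with probability $\mcD(k)$, and $i$ is then returned with probability $\mcD(i)/\mcD(S\cup\{i,k\})$. The denominators agree, so the two outcomes have probabilities in the ratio $t:\mcD(i)$, whatever $k$ is. Summing over $k$ gives two observable events whose probabilities determine $\mcD(i)$. If $\mcP(i)$ and $\mcQ(i)$ differ, one of these two probabilities must differ as well.

\subsection{Algorithm Description}

The subroutine \Toss{} performs both experiments once and reports two bits. \Tester{} averages these bits and compares the averages for $\mcP$ and $\mcQ$. Its parameters are
\[
s=\left\lceil\frac{8}{\epsilon}\right\rceil,\qquad
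T=\left\{1,\frac12,\frac14,\dots\right\}\cap\left[\frac{\epsilon}{4n},1\right],\qquad
\gamma=\frac{\epsilon^2}{256},\qquad
m=\left\lceil\frac{\ln(48s|T|)}{2\gamma^2}\right\rceil .
\]

\begin{algorithm}[H]
\caption{$\Tester(\mcP,\mcQ,\epsilon)$}
\begin{algorithmic}[1]
\State Draw $i_1,\dots,i_s\sim\COND_{\mcP}([n])$.
\For{every $r\in[s]$ and $t\in T$}
  \For{$\mcD\in\{\mcP,\mcQ\}$}
    \State Let $(\hat a_{\mcD},\hat b_{\mcD})$ be the average of $m$ independent runs of $\Toss(\mcD,i_r,t)$.
  \EndFor
  \If{$|\hat a_{\mcP}-\hat a_{\mcQ}|>2\gamma$ or $|\hat b_{\mcP}-\hat b_{\mcQ}|>2\gamma$}
    \State \Return \Reject
  \EndIf
\EndFor
\State \Return \Accept
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\Toss(\mcD,i,t)$}
\begin{algorithmic}[1]
\State Draw $j\sim\COND_{\mcD}([n])$ and, independently, a $t$-random set $S$. \Comment{$S$ may contain $i$, and $j$ may equal $i$}
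\State Draw $x\sim\COND_{\mcD}(S\cup\{i\})$ and $y\sim\COND_{\mcD}(S\cup\{i,j\})$.
\State \Return $(\mathbf{1}_{x\in S},\ \mathbf{1}_{y=i})$
\end{algorithmic}
\end{algorithm}

\paragraph*{Query complexity:}
A run of \Toss{} costs three queries, so the total is at most $s+6s|T|m$. Here $s=O(1/\epsilon)$, $|T|=O(\log(n/\epsilon))$ and $m=O(\epsilon^{-4}(\log\log n+\log(1/\epsilon)))$. This gives the bound in Theorem~\ref{thm:main}.

\paragraph*{Making \Tester{} one-round adaptive:}
The first batch consists of the queries on $[n]$ that produce $i_1,\dots,i_s$ and the sample $j$ of each of the $2s|T|m$ runs of \Toss. The sets $S$ are drawn without any query. After the first batch, all the sets $S\cup\{i_r\}$ and $S\cup\{i_r,j\}$ are therefore known, and the queries on them form the second batch.

\subsection{Technical Analysis}

Let $a_{\mcD}(i,t)=\Pr[x\in S]$ and $b_{\mcD}(i,t)=\Pr[y=i]$ be the means of the two bits returned by $\Toss(\mcD,i,t)$. The probabilities are over all the randomness of the run, including $S$ and $j$.

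\begin{lemma}\label{lem:identity}
For every distribution $\mcD$, every $i\in[n]$ and every $t\in(0,1]$,
\[
\mcD(i)\,a_{\mcD}(i,t)=t\,b_{\mcD}(i,t).
\]
\end{lemma}

\begin{proof}
If $\mcD(i)=0$, then $y\ne i$ because $\mcD(j)>0$, and both sides vanish. Let $\mcD(i)>0$. Each $k\in[n]$ lies in $S$ with probability $t$, and the law of $S$ conditioned on $k\in S$ is the unconditional law of $S\cup\{k\}$. Hence
\[
\mcD(i)\,a_{\mcD}(i,t)
=\sum_{k\in[n]}\E_S\left[\mathbf{1}_{k\in S}\,\frac{\mcD(i)\,\mcD(k)}{\mcD(S\cup\{i\})}\right]
=t\sum_{k\in[n]}\mcD(k)\,\E_S\left[\frac{\mcD(i)}{\mcD(S\cup\{i,k\})}\right]
=t\,b_{\mcD}(i,t).\qedhere
\]
\end{proof}

Let $\Good$ be the event that each of the $4s|T|$ averages $\hat a_{\mcD},\hat b_{\mcD}$ differs by less than $\gamma$ from the corresponding $a_{\mcD}(i_r,t)$ or $b_{\mcD}(i_r,t)$. Conditioning on $i_1,\dots,i_s$ and applying Lemma~\ref{lem:hoeffding} with a union bound gives
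\begin{equation}\label{eq:good}
\Pr[\Good]\ \ge\ 1-8s|T|\,e^{-2\gamma^2m}\ \ge\ 5/6 .
\end{equation}

\begin{lemma}\label{lem:accept}
If $\mcP=\mcQ$, then \Tester{} accepts with probability at least $5/6$.
\end{lemma}

\begin{proof}
Every comparison is between two estimates of the same number. Under $\Good$ they differ by less than $2\gamma$.
\end{proof}

\begin{lemma}\label{lem:reject}
If $d_{TV}(\mcP,\mcQ)\ge\epsilon$, then \Tester{} rejects with probability at least $2/3$.
\end{lemma}

For the proof we single out the elements that lead to rejection, and state two lemmas about them.

\begin{definition}
Let $L_i=\{k\in[n]:\mcP(k)\le\mcP(i)\}$. An element $i$ is a \emph{witness} if
\[
\mcQ(i)\le(1-\epsilon/2)\,\mcP(i)\qquad\text{and}\qquad\mcP(L_i)\ge\epsilon/4 .
\]
\end{definition}

\begin{lemma}\label{lem:witness}
If $d_{TV}(\mcP,\mcQ)\ge\epsilon$, then a sample from $\mcP$ is a witness with probability at least $\epsilon/4$.
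\end{lemma}

\begin{lemma}\label{lem:gap}
For every witness $i$ there is a $t\in T$ such that
\[
|a_{\mcP}(i,t)-a_{\mcQ}(i,t)|\ge4\gamma\qquad\text{or}\qquad|b_{\mcP}(i,t)-b_{\mcQ}(i,t)|\ge4\gamma .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reject}]
By Lemma~\ref{lem:witness}, the probability that no $i_r$ is a witness is at most $(1-\epsilon/4)^s\le e^{-2}<1/6$. By~\eqref{eq:good}, with probability at least $2/3$ some $i_r$ is a witness and $\Good$ holds. In that case, at the rate $t$ given by Lemma~\ref{lem:gap}, one pair of estimates differs by more than $4\gamma-2\gamma=2\gamma$, and the tester rejects.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Let $A=\{i:\mcQ(i)\le(1-\epsilon/2)\mcP(i)\}$ and $B=\{i:\mcP(L_i)<\epsilon/4\}$, so that the set of witnesses is $A\setminus B$. The difference $\mcP(i)-\mcQ(i)$ is at most $\mcP(i)$ on $A$ and at most $\epsilon\mcP(i)/2$ outside $A$. Thus $\epsilon\le d_{TV}(\mcP,\mcQ)\le\mcP(A)+\epsilon/2$. If $B$ is non-empty and $h$ is an element of $B$ of largest $\mcP$-mass, then $B\subseteq L_h$, so $\mcP(B)<\epsilon/4$. Therefore $\mcP(A\setminus B)\ge\epsilon/2-\epsilon/4=\epsilon/4$.
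\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Since $\mcP(i)\ge\mcP(L_i)/n\ge\epsilon/(4n)$, some $t\in T$ satisfies $\mcP(i)\le t<2\mcP(i)$. Fix this $t$ and omit the arguments $(i,t)$. For $k\in L_i$ we have $\E_S[\mcP(S\cup\{i,k\})]\le t+2\mcP(i)\le4\mcP(i)$. Jensen's inequality gives
\[
b_{\mcP}\ \ge\ \sum_{k\in L_i}\mcP(k)\,\E_S\left[\frac{\mcP(i)}{\mcP(S\cup\{i,k\})}\right]\ \ge\ \frac{\mcP(L_i)}{4}\ \ge\ \frac{\epsilon}{16}.
\]
By Lemma~\ref{lem:identity}, $\mcQ(i)\,a_{\mcQ}/t=b_{\mcQ}$ and $a_{\mcP}/t=b_{\mcP}/\mcP(i)$. Consequently
\[
(b_{\mcP}-b_{\mcQ})+\frac{\mcQ(i)}{t}\,(a_{\mcQ}-a_{\mcP})
\ =\ \left(1-\frac{\mcQ(i)}{\mcP(i)}\right)b_{\mcP}
\ \ge\ \frac{\epsilon}{2}\cdot\frac{\epsilon}{16}\ =\ 8\gamma .
\]
As $0\le\mcQ(i)\le\mcP(i)\le t$, the left side is at most $|b_{\mcP}-b_{\mcQ}|+|a_{\mcP}-a_{\mcQ}|$. One of these two terms is therefore at least $4\gamma$.
\end{proof}

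Lemmas~\ref{lem:accept} and~\ref{lem:reject}, together with the query count and the two batches described above, prove Theorem~\ref{thm:main}.

\section{Conclusion}
\label{sec:conclusion}

Adding one ordinary sample to a random query set yields an exact relation between the mass of an element and two observable probabilities. This reduces one-round adaptive equivalence testing to comparing coins, and gives a short proof of the theorem of~\cite{CCKM24} with the exponent of $1/\epsilon$ lowered from $9$ to $5$.

Our tester places the sampled elements $i$ and $j$ in its query sets, so it needs its round of adaptivity. It also does not attain the $\epsilon^{-2}$ dependence of~\cite{Kam26}. We leave open whether a similar identity gives an equally short proof of that non-adaptive bound.

\begin{thebibliography}{99}

\bibitem{ACK18}
J.~Acharya, C.~L. Canonne and G.~Kamath.
A chasm between identity and equivalence testing with conditional queries.
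\emph{Theory of Computing}, 14(19):1--46, 2018.

\bibitem{AFL26}
T.~Adar, E.~Fischer and A.~Levi.
Optimal mass estimation in the conditional sampling model.
In \emph{SODA}, 2026. arXiv:2503.12518.

\bibitem{Ben76}
C.~H. Bennett.
Efficient estimation of free energy differences from Monte Carlo data.
\emph{Journal of Computational Physics}, 22(2):245--268, 1976.

\bibitem{CG18}
C.~L. Canonne and T.~Gur.
An adaptivity hierarchy theorem for property testing.
\emph{Computational Complexity}, 27(4):671--716, 2018.

\bibitem{CRS15}
C.~L. Canonne, D.~Ron and R.~A. Servedio.
Testing probability distributions using conditional samples.
\emph{SIAM Journal on Computing}, 44(3):540--616, 2015.

\bibitem{CCK24}
D.~Chakraborty, S.~Chakraborty and G.~Kumar.
Tight lower bound on equivalence testing in conditional sampling model.
In \emph{SODA}, 2024. arXiv:2308.11558.

\bibitem{CCKM24}
D.~Chakraborty, S.~Chakraborty, G.~Kumar and K.~S. Meel.
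Equivalence testing: The power of bounded adaptivity.
In \emph{AISTATS}, PMLR 238:3592--3600, 2024. Statement numbers refer to the arXiv version.

\bibitem{CFGM16}
S.~Chakraborty, E.~Fischer, Y.~Goldhirsh and A.~Matsliah.
On the power of conditional samples in distribution testing.
\emph{SIAM Journal on Computing}, 45(4):1261--1296, 2016.

\bibitem{CDVV14}
S.-O. Chan, I.~Diakonikolas, G.~Valiant and P.~Valiant.
Optimal algorithms for testing closeness of discrete distributions.
In \emph{SODA}, 2014.

\bibitem{CJ01}
S.~Chib and I.~Jeliazkov.
Marginal likelihood from the Metropolis--Hastings output.
\emph{Journal of the American Statistical Association}, 96(453):270--281, 2001.

\bibitem{FJOPS15}
M.~Falahatgar, A.~Jafarpour, A.~Orlitsky, V.~Pichapati and A.~T. Suresh.
Faster algorithms for testing under conditional sampling.
In \emph{COLT}, 2015. arXiv:1504.04103.

\bibitem{Hoe63}
W.~Hoeffding.
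Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{Kam26}
G.~Kamath.
Tight bounds for equivalence testing with non-adaptive conditional samples.
arXiv:2610.11145, 2026.

\bibitem{KT19}
G.~Kamath and C.~Tzamos.
Anaconda: A non-adaptive conditional sampling algorithm for distribution testing.
In \emph{SODA}, 2019. arXiv:1807.06168.

\end{thebibliography}
\end{document}
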